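# Pattern Discovery Without Supervision: Minimax Rates for Recovering Finite Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pattern discovery model of Huggins and Rudin, a database is a union of independent finite patterns, and a rule for finding them is learned from labeled examples. We show that the labels are unnecessary when the patterns have bounded size. Suppose a class of pairwise rules of VC dimension $d$ contains a correct rule. Then one unlabeled database of $N$ patterns of size at most $B$ suffices to recover all but a fraction $O(B(d\log N/N)^{1/B})$ of them exactly, whatever their distribution. For $d\le\sqrt N$ this rate is minimax optimal up to an absolute constant. The guarantee extends to higher-order and approximately correct rules, and it improves to $d\log N/N$ for patterns of equal size. For unbounded patterns we find the exact tail condition under which labels remain unnecessary. In contrast, a rule on $k$-sets that is fixed before the database is seen needs $\Theta(N^{1-1/k})$ labeled patterns.

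## 1 Introduction

*Pattern discovery* is the task of splitting a database into the small sets of observations that have a common source. Huggins and Rudin [8] gave it a statistical model. The patterns are i.i.d. finite sets, and the observations inside a pattern may depend on each other in any way. They treated the task as a supervised one, in which a rule is fitted to patterns that have already been identified, and they studied the risk of that rule. Their risk averages over negative examples whose number grows with the database, so it can vanish while almost no pattern is found. This leaves open the question behind the model: how many labeled patterns does it take to *recover* the patterns in a new database? Three examples show where the question arises.

The first is crime analysis. A pattern is a series of crimes by one offender, and a rule combines similarities of time, place and method [20]. Labeled series must be assembled by hand, and they may be missing for a new city or a new type of crime.

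A second example is perceptual grouping. The observations are points or segments in an image, and a pattern is a figure. The evidence may be invisible in pairs, since it takes three points to detect a line and four to detect a circle.

The third is matching two files. One file lists inputs and the other lists the corresponding outputs, but the order has been lost and the map between them is unknown. Each pattern is an input together with its output.

Our main result is that for patterns of bounded size, no labeled patterns are needed. When the class contains a correct rule, the method is to *choose the rule that forms the fewest groups, among those that form no group larger than $B$*. For pairwise rules, the worst-case fraction of patterns that this method misses has order

$$\min\Big\{1,\;B\Big(\frac{d\log N}{N}\Big)^{1/B}\Big\},$$

and for $d\le\sqrt N$ no unlabeled method does better. The factor $B$, the exponent and the logarithm are all necessary. Beyond bounded sizes, unlabeled recovery is possible exactly when the tail of the pattern size is, along a subsequence, lighter than every Poisson tail. We also determine how many labeled patterns are needed when the rule must be chosen without seeing the database.

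The idea is that a false link joins independent patterns, so it is a coincidence, and coincidences pile up. If a fraction $\eta$ of the observations have a false link, then roughly $(\eta/B)^B$ or more of them have $B$ false links. These lie in groups too large to be patterns, which can be seen without labels. The difficulty is to prove this for all rules at once and for every distribution. A rare observation may be linked to much of the database, so counts of links need not concentrate.

Earlier guarantees for matching without labels rest on a specific model. Fellegi and Sunter [6] estimate a linkage rule under conditional independence of the compared fields. Work on broken samples [1, 5] assumes a known or parametric joint law. Unlabeled sensing and its extensions [16, 17] concern linear maps. Chen et al. [4] study prediction, rather than recovery, when correspondences are hidden in a known candidate graph. Closest in spirit are two practical methods. Blakely and Salmond [3] estimate false links from records that receive duplicate links, and Nikolov, d'Aquin and Motta [15] tune a linkage rule by how nearly one-to-one its output is. To our knowledge, neither idea has had a distribution-free guarantee over a general class of rules.

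There is also related work on small clusters and on supervised linkage. The microclustering literature [14] starts from the fact that infinitely exchangeable observations cannot form clusters of bounded size other than singletons. Our key inequality is a quantitative relative of that fact. Johndrow, Lum and Dunson [10] show that recovery can be impossible when entities are poorly separated, whereas we compare with the best rule in a class. False-link rates have been controlled using labeled data in [11, 19].

Section 2 defines the unlabeled recovery problem, and Section 3 gives upper and lower bounds for it. Section 4 treats rules that are fixed in advance. Section 5 states the algorithm and returns to the examples. The longer proofs are in the appendices.

## 2 The Unlabeled Recovery Problem

Let $\mathcal X$ be the observation space, and let $\mathcal P$ be a distribution on its finite nonempty subsets. We assume that independent patterns are almost surely disjoint, which can be arranged by giving each observation a random serial number. The collection $Q$ consists of a Poisson number, with mean $N$, of independent draws from $\mathcal P$. The *database* $X$ is their union. The Poisson count reflects the fact that the exact number of patterns is unknown. Remark 3 covers a fixed count.

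A *rule of order $k$* is a function $f$ that accepts or rejects each set of between $2$ and $k$ observations. Rules of order $2$ are *pairwise*. The *groups* of $f$ are the connected components of the hypergraph of accepted subsets of $X$. Throughout, $\mathcal F$ is a class of rules of order $k$ with VC dimension at most $d\ge1$. We make the usual measurability assumptions.

For a partition $\pi$ of $X$, let $\operatorname{miss}(\pi)$ be the number of patterns that are not blocks of $\pi$. Thus a pattern counts as recovered only if it is returned whole and with nothing added. Write $\operatorname{miss}(f)$ when $\pi$ consists of the groups of $f$. The *recovery risk* of a rule, or of any procedure that outputs a partition, is

$$R_N=\frac1N\,\mathbb E\operatorname{miss}.$$

We call $\mathcal P$ *realizable* if $R_N(f)=0$ for some $f\in\mathcal F$. The individual loss of [8] tests, among other sets, every pair of observations. A function that makes no error under that loss therefore restricts to a pairwise rule with zero recovery risk.

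An *unlabeled procedure* sees $X$ and outputs any partition of it. It may be randomized, and it may know $\mathcal F$, $N$ and the assumed bound on pattern sizes. It knows nothing else about $\mathcal P$.

## 3 Risk Bounds for the Unlabeled Problem

Fix an integer $B\ge2$, and call a group *oversized* if it has more than $B$ observations. Let $K(f)$ be the number of groups of $f$, and let $\operatorname{over}(f)$ be the number of observations in oversized groups. Both can be computed from $X$. For $N\ge\max\{d,3\}$ and $0<\delta<1$, put

$$D=d\log N+\log(1/\delta),\qquad \Delta=B^4D,\qquad \kappa=C_kB^{k-1},$$

where $C_k\ge1$ depends only on $k$ and is fixed in Appendix A. Define

$$\eta(f)=\kappa\left(\frac{\operatorname{over}(f)+\Delta}{K(f)+\Delta}\right)^{1/B},\qquad
\Psi(f)=\begin{cases}K(f)\,(1+4\eta(f))&\text{if }\eta(f)\le1/2,\\ \infty&\text{otherwise.}\end{cases}$$

Our first theorem says that this observable quantity bounds the error, up to a term that is the same for all rules.

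**Theorem 3.1.** *Suppose $|P|\le B$ almost surely. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$|Q|+\operatorname{miss}(f)\le\Psi(f).$$

*Proof.* See Appendix A. ∎

Minimizing $\Psi$ can therefore take the place of empirical risk minimization.

**Theorem 3.2.** *Suppose $|P|\le B$ almost surely, and let $\hat f$ minimize $\Psi$ over $\mathcal F$. With probability at least $1-\delta$,*
$$\operatorname{miss}(\hat f)\le 50\,\kappa\,\Big(\min_{f\in\mathcal F}\operatorname{miss}(f)+D\Big)^{1/B}|Q|^{1-1/B}.$$
*For $\delta=1/N$ and a constant $C'_k$ depending only on $k$,*
$$R_N(\hat f)\le C'_kB^{k-1}\Big(\inf_{f\in\mathcal F}R_N(f)+\frac{d\log N}{N}\Big)^{1/B}.$$

*Proof.* Work on the event of Theorem 3.1, and assume $Q$ is nonempty. Let $f$ minimize $\operatorname{miss}$, put $m=\operatorname{miss}(f)$, and set
$$\varepsilon=\kappa\big((Bm+\Delta)/|Q|\big)^{1/B}.$$
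We show that $\operatorname{miss}(\hat f)\le11\varepsilon|Q|$. This is trivial if $\varepsilon>1/4$.

Otherwise $Bm\le\varepsilon|Q|$. The missed patterns contain at most $Bm$ observations, so
$$\operatorname{over}(f)\le Bm,\qquad |Q|/2\le|Q|-m\le K(f)\le|Q|+Bm.$$
Hence $\eta(f)\le2\varepsilon\le1/2$, and
$$|Q|+\operatorname{miss}(\hat f)\le\Psi(\hat f)\le\Psi(f)\le|Q|(1+\varepsilon)(1+8\varepsilon)\le|Q|(1+11\varepsilon).$$
The first claim follows because $11B^{4/B}\le50$.

For the second claim, take expectations and use Hölder's inequality. By Cauchy–Schwarz, the exceptional event contributes at most $\sqrt{2/N}$ to the risk. ∎

For pairwise rules, the realizable rate cannot be improved by more than an absolute constant.

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. For all $B\ge2$, $d\ge1$ and $N\ge Cd$, there is a class of pairwise rules of VC dimension at most $d$ for which every unlabeled procedure has*
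$$R_N\ge c\,\min\Big\{1,\;B\Big(\frac{d\log(N/d)}{N}\Big)^{1/B}\Big\}$$
*on some realizable $\mathcal P$ with $|P|\le B$.*

*Proof.* See Appendix B. ∎

*Remark 1.* In the realizable case the constants in $\Psi$ are not needed. Let $f$ minimize $K$ subject to $\operatorname{over}(f)=0$. Then $|Q|/B\le K(f)\le|Q|$, so Theorem 3.1 gives $\operatorname{miss}(f)\le4\kappa(B\Delta/|Q|)^{1/B}|Q|$. This is the same rate.

*Remark 2.* For $k=2$ the constants are absolute, so $B$ may grow with $N$. With $d$ fixed, the minimax risk tends to zero when $B\le\log N/\log\log N$. It stays bounded away from zero when $B\ge(1+\epsilon)\log N/\log\log N$ for a fixed $\epsilon>0$.

### 3.1 Patterns of equal size

The exponent $1/B$ arises because several small patterns can imitate one large pattern. When all patterns have the same size, the loss itself is observable up to constants. Let $\operatorname{off}(f)$ be the number of observations whose group does not have exactly $B$ elements.

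**Theorem 3.4.** *Suppose $|P|=B$ almost surely. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\operatorname{off}(f)/B\;\le\;\operatorname{miss}(f)\;\le\;C_{B,k}\big(\operatorname{off}(f)+D\big),$$
*where $C_{B,k}$ depends only on $B$ and $k$. On this event, a minimizer $\hat f$ of $\operatorname{off}$ satisfies*
$$\operatorname{miss}(\hat f)\le C_{B,k}\Big(B\min_{f\in\mathcal F}\operatorname{miss}(f)+D\Big).$$

*Proof.* See Appendix C. ∎

In the realizable case the missed fraction is $O(d\log N/N)$. This is the familiar bound for a consistent classifier trained on $N$ *labeled* examples.

*Remark 3.* The high-probability bounds above also hold for exactly $N$ patterns. Since $\Pr[|Q|=N]\ge1/(e\sqrt N)$, it suffices to replace $\delta$ by $\delta/(e\sqrt N)$. This changes $D$ by at most a constant factor.

*Remark 4.* Theorem 3.3 concerns the realizable case with varying sizes. We do not claim optimality for Theorem 3.4, or for the dependence on $\inf_fR_N(f)$ in Theorem 3.2.

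### 3.2 Patterns of unbounded size

For a nonincreasing function $T:\{1,2,\dots\}\to[0,\infty)$, let $\mathfrak P_T$ consist of the distributions with
$$\mathbb E\big[\,|P|\,\mathbf 1\{|P|>b\}\big]\le T(b)\quad\text{for all }b\ge1.$$

**Theorem 3.5.** *The following are equivalent.*

1. *For every class of pairwise rules of finite VC dimension, some unlabeled procedure has $R_N\to0$ uniformly over the realizable members of $\mathfrak P_T$.*
2. $\liminf_{b\to\infty}b\,T(b)^{1/b}=0$.

*Proof.* See Appendix D. ∎

For a Poisson tail the limit inferior is positive and finite. The threshold therefore separates the two regimes considered in [8]. Bounded patterns need no supervision, while a geometric tail bound alone does not allow unlabeled recovery.

## 4 Risk Bounds for Rules Fixed in Advance

The procedures above choose a rule after looking at the database. In the individual problem of [8], the rule is chosen from $n$ labeled patterns and is afterwards shown only the set it must judge. We now find the cost of that restriction.

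A *fixed-rule learner* maps $n$ independent labeled patterns to a rule $g$. The rule may have any order and need not lie in $\mathcal F$. Its groups are then formed in an independent database.

Call $\mathcal P$ *exact* if two conditions hold almost surely. First, every pattern has size $1$ or size between $k$ and $B$. Second, some fixed $f\in\mathcal F$ accepts precisely the $k$-element subsets of patterns. Exact distributions are realizable.

**Theorem 4.1.** *Let $2\le k\le B$ and $1\le n\le N$ be integers.*

*(a) There is a fixed-rule learner, which does not use $N$, such that for every exact $\mathcal P$,*
$$\mathbb E R_N(g)\le(k+1)(16B)^k\,\frac{dN^{k-1}}{n^k}.$$

*(b) There is a class of order $k$ and VC dimension at most $d$ for which every fixed-rule learner has, on some exact $\mathcal P$,*
$$\mathbb E R_N(g)\ge c_k\min\Big\{1,\frac{dN^{k-1}}{n^k}\Big\},$$
*where $c_k>0$ depends only on $k$.*

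*Proof.* See Appendix E. ∎

For small $\varepsilon$ and large $N$, a fixed rule thus needs $\Theta\big(N^{1-1/k}(d/\varepsilon)^{1/k}\big)$ labeled patterns to reach risk $\varepsilon$. By Theorem 3.2, a procedure that sees the database reaches the same risk on the same distributions with none.

## 5 Algorithm and Applications

The results of Section 3 give the following algorithm.

> **Algorithm 5.1.**
>
> **Input:** an unlabeled database $X$, a class $\mathcal F$ and a size bound $B$.
>
> **Output:** a partition of $X$.
>
> **Step 1.** For each distinct way in which a rule $f\in\mathcal F$ acts on $X$, form the groups of $f$.
>
> **Step 2.** Choose $\hat f$ to minimize $\Psi(f)$. If $\mathcal F$ is known to contain a correct rule, one may instead minimize $K(f)$ subject to $\operatorname{over}(f)=0$. If all patterns have size $B$, minimize $\operatorname{off}(f)$.
>
> **Return** the groups of $\hat f$.

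The guarantees are statistical. We have not optimized the constants, and Step 1 is expensive for a rich class.

### 5.1 Application to crime series and grouping

A pairwise version of the setting of [20] has these ingredients:

- $X$ is a file of crime reports, and $B$ bounds the length of a series.
- A rule links two crimes when a weighted sum of $p$ fixed similarity measures exceeds a threshold, so $d\le p+1$.
- Step 1 enumerates the faces of a hyperplane arrangement, which takes time $|X|^{O(p)}$.

Suppose the series are i.i.d. and some choice of weights recovers almost all of them. For fixed $B$ and $p$ and a large file, Theorem 3.2 says that the algorithm also recovers almost all of them, without any solved cases. Taking $k=3$ or $k=4$ gives the same conclusion for rules based on collinearity or cocircularity.

### 5.2 Application to shuffled files

For two files whose correspondence has been lost:

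- $a_1,\dots,a_N$ are i.i.d. inputs. The outputs $h^*(a_1),\dots,h^*(a_N)$ are almost surely distinct and are given in unknown order.
- $h^*$ belongs to a class $\mathcal H$ of maps whose graphs have VC dimension $d$.
- The rule for $h\in\mathcal H$ links an input $a$ to an output $a'$ when $h(a)=a'$.

Apply Theorem 3.4 with $B=2$, together with Remark 3. With probability at least $1-\delta$, *every* $h\in\mathcal H$ that maps the first file onto the second agrees with $h^*$ on all but $O(d\log N+\log(1/\delta))$ inputs. This extends the uniqueness phenomenon of unlabeled sensing [17], in approximate form, from linear maps to all VC classes.

## A Proof of Theorem 3.1

Fix a rule $f$. The *cells* of a pattern $P$ are the groups that $f$ forms when it is applied to $P$ alone. Every group of $f$ in $X$ is a union of cells.

Some cells are *marked*. For Theorem 3.1 we mark all cells, and for Theorem 3.4 we mark only the cells that are smaller than their pattern. The lemmas below hold for either choice.

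We consider three kinds of *object*. Each is anchored at a marked cell $V$ and uses certain patterns.

- The *cell* $V$ itself uses one pattern, its own.
- A *link* is a pair $(V,U)$, where $U$ is an accepted set that meets $V$ and is not contained in the pattern of $V$. It uses the patterns that $U$ meets, of which there are at most $k$.
- A *star* consists of $B$ links anchored at $V$, no two of which use a common pattern other than that of $V$. It uses at most $Bk$ patterns.

A *system* is a set of objects of one kind, with distinct anchors, in which no pattern is used by more than $B^2$ objects. This cap limits the influence of highly linked observations. Let $c_f(Q)$, $a_f(Q)$ and $b_f(Q)$ be the largest sizes of systems of cells, links and stars in $Q$. Then $c_f$ is simply the number of marked cells.

The anchor of a star lies in an oversized group, so
$$b_f(Q)\le\operatorname{over}(f).\tag{A.1}$$
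We also have
$$\#\{\text{marked cells sharing a group of size at most }B\text{ with another cell}\}\le a_f(Q).\tag{A.2}$$
To see this, note that such a cell $V$ meets an accepted set $U\not\subseteq V$. By the definition of a cell, $U$ is not contained in the pattern of $V$, so $(V,U)$ is a link. Choose one link for each such $V$. A pattern meets at most $B$ groups, and a group of size at most $B$ contains at most $B$ cells. The chosen links therefore form a system.

The first lemma shows that links force stars. Its convexity step is the one used by Kővári, Sós and Turán [12].

**Lemma A.1.** *For every rule $f$,*
$$\mathbb Ea_f\le2(2B)^{k-1}(\mathbb Eb_f)^{1/B}(\mathbb Ec_f)^{1-1/B}.$$

*Proof.* Color the patterns independently, using color $0$ with probability $1/2$ and each of the colors $1,\dots,B$ with probability $1/(2B)$. The color classes $Q_0,\dots,Q_B$ are independent Poisson collections.

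Say that a link has *type $i$* if the pattern of its anchor lies in $Q_0$ and all other patterns it uses lie in $Q_i$. Choose a largest system of links of type $i$ as a function of $(Q_0,Q_i)$, using the same function for each $i\ge1$. Let $M_i$ be its set of anchors. Each link of a largest system in $Q$ receives type $1$ with probability at least $\frac12(2B)^{-(k-1)}$. Hence
$$\mathbb Ea_f\le2(2B)^{k-1}\,\mathbb E|M_1|.$$

Every cell in $M_1\cap\dots\cap M_B$ anchors a star made of its $B$ chosen links. These stars form a system, since a pattern in $Q_0$ is used by at most $B$ of them and any other pattern by at most $B^2$.

Given $Q_0$, the sets $M_1,\dots,M_B$ are i.i.d. For a marked cell $V$ of $Q_0$, put $p_V=\Pr[V\in M_1\mid Q_0]$. Then $\mathbb Eb_f\ge\mathbb E\sum_Vp_V^B$, and Hölder's inequality gives
$$\mathbb E|M_1|=\mathbb E\sum_Vp_V\le(\mathbb Eb_f)^{1/B}(\mathbb Ec_f)^{1-1/B}.\qquad∎$$

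The second lemma compares these quantities with their expectations, uniformly over $\mathcal F$. It combines a ghost sample [18] with the coloring method for partly dependent variables [9]. Put $\Pi=((k+3)BN)^{kd}$.

**Lemma A.2.** *Let $z$ be one of $c,a,b$, and let $r$ be $1$, $k$ or $Bk$ respectively. Put $w=rB^2$ and $\Lambda=\log(6\Pi/\delta)$. With probability at least $1-\delta/3$, every $f\in\mathcal F$ satisfies*
$$z_f(Q)\le2^{r+1}(\mathbb Ez_f+w\Lambda)\qquad\text{and}\qquad\mathbb Ez_f\le2^{r+1}(z_f(Q)+w\Lambda).$$

*Proof.* Let $Q'$ be an independent copy of $Q$, and condition on $S=Q\cup Q'$. Each pattern of $S$ is assigned to $Q$ or $Q'$ by an independent fair coin.

Fix $f$ and a largest system in $S$. Each of its objects shares a pattern with fewer than $w$ others. The system therefore splits into $w$ classes, within each of which the objects use disjoint sets of patterns. Let class $i$ have $s_i$ objects, of which $Y_i$ use only patterns in $Q$. With $\beta=2^{-r-1}$, independence within the class gives
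$$\mathbb E[e^{-Y_i}\mid S]\le\big(1-2^{-r}(1-e^{-1})\big)^{s_i}\le e^{-\beta s_i}.$$
Now $z_f(Q')\le\sum_is_i$ and $z_f(Q)\ge\sum_iY_i$. Hölder's inequality over the $w$ classes yields
$$\mathbb E\Big[\exp\frac{\beta z_f(Q')-z_f(Q)}w\;\Big|\;S\Big]\le1.$$

The variable inside this expectation depends on $f$ only through its values on subsets of the observations in $S$. By Sauer's lemma there are at most $(1+B|S|)^{kd}$ possibilities for those values.

A Poisson variable $Z$ of mean $\lambda$ has $\|Z\|_p\le\lambda+p$ for integers $p\ge1$, by induction from $\mathbb EZ^p=\lambda\,\mathbb E(Z+1)^{p-1}$. Since $d\le N$, it follows that $\mathbb E(1+B|S|)^{kd}\le\Pi$. Hence
$$\mathbb E\sup_{f\in\mathcal F}\exp\frac{\beta z_f(Q')-z_f(Q)}w\le\Pi.$$
By Jensen's inequality, the same bound holds with either $z_f(Q)$ or $z_f(Q')$ replaced by $\mathbb Ez_f$. Markov's inequality shows that each of the two claims fails with probability at most $\delta/6$. ∎

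We now combine the lemmas. In all three cases $w\Lambda$ is at most $\Delta$ times a constant depending only on $k$. The factor $2^{Bk+1}$ for stars enters Lemma A.1 only through its $B$-th root, which is at most $2^{k+1}$. Using (A.1) and taking $C_k$ large enough, we find that with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$a_f(Q)\le(\kappa-1)\big(\operatorname{over}(f)+\Delta\big)^{1/B}\big(c_f(Q)+\Delta\big)^{1-1/B}.\tag{A.3}$$
The additive term from Lemma A.2 has been absorbed here, since the product of the last two factors is at least $\Delta$.

*Proof of Theorem 3.1.* Mark all cells and assume (A.3). Fix $f$ with $\eta=\eta(f)\le1/2$, drop $f$ from the notation, and put $\tilde c=c+\Delta$.

Since $c\ge K$, the ratio $x=(\operatorname{over}+\Delta)/\tilde c$ satisfies $\kappa x^{1/B}\le\eta$. In particular $x\le1$, so (A.3) gives
$$a+\operatorname{over}+\Delta\le(\kappa-1)x^{1/B}\tilde c+x\tilde c\le\eta\tilde c.$$

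By (A.2), at most $a+\operatorname{over}$ cells share their group with another cell. Every other cell is itself a group. Thus $\tilde c\le K+\eta\tilde c$, which gives $\tilde c\le K/(1-\eta)$.

A missed pattern either has several cells or is a single cell that shares its group. There are at most $c-|Q|$ of the first kind and at most $a+\operatorname{over}$ of the second. Therefore
$$|Q|+\operatorname{miss}\le c+a+\operatorname{over}\le(1+\eta)\tilde c\le K\,\frac{1+\eta}{1-\eta}\le K(1+4\eta).\qquad∎$$

## B Proof of Theorem 3.3

We hide the attribute that identifies the patterns among many decoy attributes. The parameters are chosen so that some decoy is likely, by chance, to form no oversized group.

**Lemma B.1.** *Let $0<\mu\le1/200$, $B\in\{2,3,\dots,\infty\}$ and $\lambda=N/d\ge64/\mu$. If $B<\infty$, suppose also that*
$$18\lambda\,(8e\mu/B)^B\le\log(1/\mu).\tag{B.1}$$
*Let $Z$ be Poisson with mean $\mu$. There is a class of pairwise rules of VC dimension at most $d$, depending only on $\mu$ and $d$, for which every unlabeled procedure has $R_N\ge\mu/256$ on some realizable $\mathcal P$. Under this $\mathcal P$, the pattern size has the law of $Z$ given $1\le Z\le B$.*

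*Proof.* Put $M=\lceil1/\mu\rceil+1$, $p=\Pr[Z\ge1\mid Z\le B]$ and $L=\lceil\lambda/p\rceil$. Then
$$M\le2/\mu,\qquad\mu/2\le p\le\mu,\qquad\lambda\le L\mu\le2\lambda+\mu.$$

*The class.* An observation has a region in $\{1,\dots,d\}$, $M$ attributes in $[0,1]$, and an independent uniform serial number. A rule selects one attribute for each region. It accepts a pair if both observations lie in the same region and agree in the selected attribute and in no other. If some rule accepts two given pairs from one region, then every rule treats those pairs alike. A shattered set therefore has at most one pair per region, and the VC dimension is at most $d$.

*The distribution.* We choose $\mathcal P$ at random. Independently for each region, choose a true attribute $J$ uniformly. For every other attribute, choose a list of $L$ independent uniform values.

A pattern picks a uniform region and a size with the stated law. Its members share a fresh uniform value of attribute $J$. For each other attribute, they pick independent uniform entries of that attribute's list. If two members pick the same entry of some list, all decoy values in the pattern are replaced by fresh uniform values. The rule that selects the true attributes has zero risk.

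The regions are independent, and each receives a Poisson number of patterns with mean $\lambda$. It suffices to show that the expected number missed in one region is at least $\lambda\mu/256$.

*An ideal experiment.* Choose $J$ uniformly and give all $M$ attributes a list. Take a Poisson number of observations with mean $L\mu$, each picking an independent uniform entry from every list. Let $\pi_i$ be the partition by attribute $i$, and call $i$ *capped* if no block of $\pi_i$ has more than $B$ elements. Condition on $J$ being capped, and regard $\pi_J$ as the true partition.

Under this conditioning, the $L$ entries of list $J$ are picked i.i.d. numbers of times, each with the law of $Z$ given $Z\le B$. Hence $\pi_J$ has $\operatorname{Bin}(L,p)$ blocks, with i.i.d. sizes of the required law and independent uniform values.

The total variation distance between $\operatorname{Bin}(L,p)$ and $\operatorname{Poi}(Lp)$ is at most $p$ [2], and $|Lp-\lambda|\le p$. The expected number of pairs in a block of $\pi_J$ that also share a decoy value is at most $(L\mu^2/2)(M/L)\le\mu$. The ideal and real experiments are therefore within total variation distance $3\mu$. We now analyze the ideal one.

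*Two indistinguishable attributes.* Given the data, $J$ is uniform among the capped attributes. If there are other capped attributes, let $J'$ be a uniform choice among them. Then $(J,J')$ is exchangeable given the data.

Let $W$ count the observations that are alone in one of $\pi_J,\pi_{J'}$ and lie in a block of size two in the other. Whatever partition is output, each such observation lies in a missed block of $\pi_J$ or of $\pi_{J'}$, and that block has at most two elements. The two numbers of missed blocks thus sum to at least $W/2$. By exchangeability,
$$\Pr\big[\operatorname{miss}\ge L\mu^2/32\big]\ge\tfrac12\Pr\big[J'\text{ exists and }W\ge L\mu^2/8\big].\tag{B.2}$$

*Estimating the right side.* By Markov's inequality, the number $m$ of observations is at most $4L\mu$ with probability at least $3/4$. The number of two-element blocks of $\pi_J$ is binomial with mean at least $L\mu^2/4\ge16$. By Chebyshev's inequality, it is at least $L\mu^2/8$ with probability at least $3/4$.

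Condition on $J$ and on a partition $\pi_J$ with both properties. Then $m\le9\lambda$ and $m/(L-m)\le8\mu$. Each remaining attribute independently throws $m$ balls into $L$ bins.

Consider an allocation of at most $m$ balls that is conditioned to be capped. Given the positions of the others, any one ball is uniform over the bins that are not full, and these include at least $L-m$ empty bins. This has two consequences.

1. Each ball is alone with probability at least $1-m/L\ge1-4\mu$.
2. For $B<\infty$, any $B$ specified balls share a bin with probability at most $(L-m)^{-(B-1)}$.

By the second consequence, a ball added to a capped allocation lands in a full bin with probability at most
$$\binom mB(L-m)^{-B}\le q:=(8e\mu/B)^B\le1/2.$$
By (B.1), each remaining attribute is therefore capped with probability at least $(1-q)^m\ge e^{-18\lambda q}\ge\mu$. For $B=\infty$ this bound is trivial. Hence $J'$ exists with probability at least $1-1/e$.

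Given $J'$, the partition $\pi_{J'}$ is that of an allocation conditioned to be capped. Apply the first consequence and Markov's inequality. With probability at least $1-8\mu$, at least half of the observations in two-element blocks of $\pi_J$ are alone in $\pi_{J'}$. In that case $W\ge L\mu^2/8$.

The right side of (B.2) is thus at least $\frac14(1-1/e)(1-8\mu)\ge0.15$. In the real experiment, at least $\lambda\mu/32$ patterns are missed with probability at least $0.15-3\mu\ge1/8$. ∎

*Proof of Theorem 3.3.* Let $\lambda=N/d$, $\ell=\log\lambda$, $c_0=10^{-3}$ and
$$\mu=c_0\min\{1,\,B(\ell/\lambda)^{1/B}\}.$$
Then $\lambda\mu\ge c_0\sqrt\lambda\ge64$ once $C$ is large enough. The left side of (B.1) is at most $18(8ec_0)^B\ell$.

If $\ell\le8^B$, this is at most $1\le\log(1/\mu)$. If $\ell>8^B$, then
$$\log(1/\mu)\ge\frac{\ell-\log\ell}B-\log B\ge\frac\ell{4B}\ge18(8ec_0)^B\ell.$$
In both cases Lemma B.1 applies and gives the result. ∎

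## C Proof of Theorem 3.4

Every observation counted by $\operatorname{off}(f)$ belongs to a missed pattern, which gives the left inequality.

For the right inequality, mark the cells that are smaller than their pattern, and assume (A.3). A marked cell has fewer than $B$ elements. It therefore either lies in a group whose size is not $B$, or shares a group of size $B$ with another cell. By (A.2), $c_f\le\operatorname{off}(f)+a_f$.

Put $\tilde c=c_f+\Delta$ and $v=\operatorname{off}(f)+\Delta$. Since $\operatorname{over}(f)\le\operatorname{off}(f)$, inequality (A.3) gives
$$\tilde c\le v+\kappa\,v^{1/B}\tilde c^{\,1-1/B}.$$
One of the two terms on the right is at least $\tilde c/2$, and in either case $\tilde c\le(2\kappa)^Bv$.

A missed pattern either contains a marked cell or is a single cell of size $B$ inside an oversized group. Hence
$$\operatorname{miss}(f)\le c_f+\operatorname{off}(f)\le\big((2\kappa)^B+1\big)\big(\operatorname{off}(f)+B^4D\big).$$
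The claim about $\hat f$ follows by combining the two inequalities. ∎

## D Proof of Theorem 3.5

*Necessity.* Suppose the limit inferior is positive. Since $T$ is nonincreasing, it is then positive everywhere, and $\gamma=\inf_bbT(b)^{1/b}>0$. Apply Lemma B.1 with $B=\infty$, $d=1$ and $\mu=\min\{1/200,\gamma/(2e)\}$. The resulting distributions lie in $\mathfrak P_T$, because
$$\mathbb E\big[|P|\mathbf 1\{|P|>b\}\big]=\frac{\mu\Pr[Z\ge b]}{\Pr[Z\ge1]}\le\frac{2\mu^b}{b!}\le\Big(\frac{2e\mu}b\Big)^b\le T(b).$$
The class does not depend on $N$, and the worst-case risk is at least $\mu/256$ for all large $N$.

*Sufficiency.* Fix $B\ge2$ for which $\gamma=BT(B)^{1/B}$ is below a small absolute constant. Put $t=2^BT(B)N=(2\gamma/B)^BN$, so that $Bt\le2\gamma N$. Let $\hat f$ minimize $K(f)$ subject to $\operatorname{over}(f)\le t$, choosing arbitrarily if no rule qualifies.

With probability at least $1-2^{-B}$, the patterns larger than $B$ contain at most $t$ observations in total. Assume this. The correct rule then qualifies, so $K(\hat f)\le|Q|$.

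Let $Q'$ be the Poisson collection of patterns of size at most $B$, and use primes for quantities computed on $Q'$ alone. At most $(B+1)t$ observations lie in groups of $\hat f$ that are oversized or meet a large pattern. All other groups are unchanged when the large patterns are deleted. Therefore
$$\operatorname{over}'(\hat f)\le t,\qquad\frac{|Q'|-t}B\le K'(\hat f)\le|Q'|+(B+2)t,\qquad\operatorname{miss}(\hat f)\le\operatorname{miss}'(\hat f)+(B+1)t.$$

With probability $1-o(1)$ we also have $N/2\le|Q'|\le2N$, and then $K'(\hat f)\ge N/(4B)$. Apply Theorem 3.1 to $Q'$ with $k=2$ and $\delta=1/N$. Since $\Delta=o(N)$,
$$\eta'(\hat f)\le C_2B\Big(\frac{4B(t+\Delta)}N\Big)^{1/B}=O(\gamma)+o(1).$$
For large $N$ this is at most $1/2$, and so
$$|Q'|+\operatorname{miss}'(\hat f)\le\big(|Q'|+(B+2)t\big)\big(1+4\eta'(\hat f)\big).$$
It follows that $\operatorname{miss}(\hat f)\le(O(\gamma)+o(1))N$.

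On the exceptional events use $\operatorname{miss}(\hat f)\le|Q|$ and the fact that $|Q|/N\to1$ in mean. We obtain $R_N(\hat f)\le O(\gamma)+2^{-B}+o(1)$, uniformly over the realizable members of $\mathfrak P_T$ and with an absolute implied constant. Finally, let $B$ grow slowly with $N$ along a sequence on which $\gamma\to0$. ∎

## E Proof of Theorem 4.1

*Part (a).* We use the one-inclusion theorem of Haussler, Littlestone and Warmuth [7]. For a finite set $E$ and a class of binary labelings of $E$ with VC dimension at most $d$, it provides a predictor that guesses any one label from all the others. On every labeling in the class, at most $d$ of these $|E|$ guesses are wrong.

Take a Poisson number of training patterns with mean $n_0=n/4$. By Chebyshev's inequality, more than $n$ are required with probability at most $1/n$. The learner outputs an arbitrary rule in that case, which adds at most $1/n$ to the risk. We may therefore analyze an unlimited supply.

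Keep each observation of these patterns independently with probability $1/B$. Call the nonempty remainders *pieces*, and let $Y$ be their union. To judge a new $k$-set $U$, let $E$ consist of all $k$-subsets of $Y\cup U$. Label every member other than $U$ by whether it lies inside a piece, and let $g_Y(U)$ be the one-inclusion guess for $U$. Reject sets of all other sizes.

Call a $k$-subset $U$ of $Y$ *closed* if it is a union of pieces. For closed $U$, all labels used in computing $g_{Y\setminus U}(U)$ are correct, because any other $k$-set that meets $U$ meets two pieces. Moreover, $E$ is the same for every closed $U$. Hence $g_{Y\setminus U}(U)$ is wrong for at most $d$ closed sets.

Given $j$ fresh patterns, consider the $k$-subsets of their union that meet all $j$ of them. Let $e_j$ be the expected number of these on which $g_Y$ errs. Thinning the $j$ patterns leaves exactly a given such set with probability at least $B^{-k}(1-1/B)^{kB}\ge(4B)^{-k}$.

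The multivariate Mecke formula [13] evaluates an expected sum over the $j$-subsets of a Poisson collection of mean $n_0$. The sum equals $n_0^j/j!$ times the expected summand for $j$ fresh draws, with the remaining points replaced by an independent copy of the collection. Applying it to the wrongly judged closed sets gives
$$(4B)^{-k}\sum_{j=1}^k\frac{n_0^j}{j!}\,e_j\le d.$$
The expected number of $k$-sets on which $g_Y$ errs in the new database is therefore
$$\sum_{j=1}^k\frac{N^j}{j!}\,e_j\le\Big(\frac{16BN}n\Big)^kd.$$
A pattern that meets no such set is recovered, and each such set meets at most $k$ patterns. Dividing by $N$ and adding $1/n\le N^{k-1}/n^k$ proves (a).

*Part (b).* The construction uses additive secret sharing. An observation has a key in $[0,1]$, a role in $\{1,\dots,k\}$, a tag in $\mathbb R/\mathbb Z$ and a serial number. A $k$-set is *complete* if its members share a key and have distinct roles. Its *color* is the sum of its tags.

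Each rule in $\mathcal F$ forbids at most $d$ colors and accepts exactly the complete sets of the other colors. This class has VC dimension $d$. A *generic* set is a complete set whose key, tags and serial numbers are independent and uniform.

Put $m=n^k/N^{k-1}$ and $L=\min\{N,d\lceil N/m\rceil\}$. Create $L$ *sites*, divided into at most $d$ families of at most $2N/m$ sites each. Give each family an independent uniform color. Give each site a uniform key and $k$ tags, one per role, that are uniform subject to summing to the color of its family.

For each site and role, with probability $1/(2kN)$ a pattern is the singleton with that site's key, that role, the corresponding tag and a fresh serial number. With the remaining probability, which is at least $1/2$, the pattern is a generic set. The rule that forbids the family colors shows that this distribution is exact.

Call a site *hidden* if no training pattern comes from it and no site in its family appears in the training sample in all $k$ roles. The first condition fails with probability at most $n/(2N)\le1/2$. The second fails with probability at most
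$$\frac{2N}m\Big(\frac n{2kN}\Big)^k\le\frac18.$$
The number $H$ of hidden sites thus satisfies $\mathbb EH\ge3L/8$.

Condition on the origin of each training pattern, on the training data and on the learned rule $g$. Let $\alpha$ be the probability that $g$, applied to a generic set alone, forms a single group. A generic pattern is then missed with probability at least $1-\alpha$.

Any $k-1$ tags of a site are independent of its family color. The color of a hidden site is therefore still uniform, and its key and tags are distributed as those of a generic set. With probability $\theta=e^{-1/2}(2k)^{-k}$, the new database contains exactly one observation of each role from that site. These observations are then joined, and so missed, with probability at least $\alpha$. Since $\theta H\le N/2$,
$$\mathbb E\operatorname{miss}(g)\ge\mathbb E\big[(1-\alpha)N/2+\alpha\theta H\big]\ge\theta\,\mathbb EH\ge\frac{3\theta}8\,N\min\{1,d/m\}.$$
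This bound holds on average over the random sites, so it holds for some fixed choice of them. ∎

## References

[1] Z. Bai and T. Hsing. The broken sample problem. *Probability Theory and Related Fields*, 131, 2005.

[2] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 1984.

[3] T. Blakely and C. Salmond. Probabilistic record linkage and a method to calculate the positive predictive value. *International Journal of Epidemiology*, 31, 2002.

[4] A. Chen, C. Gentile, H. Kaplan and T. Koren. Supervised learning with hidden correspondences. arXiv:2612.02241, 2026.

[5] M. H. DeGroot, P. I. Feder and P. K. Goel. Matchmaking. *Annals of Mathematical Statistics*, 42, 1971.

[6] I. P. Fellegi and A. B. Sunter. A theory for record linkage. *Journal of the American Statistical Association*, 64, 1969.

[7] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115, 1994.

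[8] J. H. Huggins and C. Rudin. A statistical learning theory framework for supervised pattern discovery. *SIAM International Conference on Data Mining*, 2014. arXiv:1307.0802.

[9] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24, 2004.

[10] J. E. Johndrow, K. Lum and D. B. Dunson. Theoretical limits of record linkage and microclustering. arXiv:1703.04955, 2017.

[11] S. Khazem. Identities, not pairs: distribution-free false-accept control for embedding-based verification. arXiv:2610.35277, 2026.

[12] T. Kővári, V. T. Sós and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3, 1954.

[13] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[14] J. Miller, B. Betancourt, A. Zaidi, H. Wallach and R. C. Steorts. Microclustering: when the cluster sizes grow sublinearly with the size of the data set. arXiv:1512.00792, 2015.

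[15] A. Nikolov, M. d'Aquin and E. Motta. Unsupervised learning of link discovery configuration. *Extended Semantic Web Conference*, 2012.

[16] M. C. Tsakiris and L. Peng. Homomorphic sensing. *International Conference on Machine Learning*, 2019.

[17] J. Unnikrishnan, S. Haghighatshoar and M. Vetterli. Unlabeled sensing with random linear measurements. *IEEE Transactions on Information Theory*, 64, 2018.

[18] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.

[19] R. Vogel, A. Bellet and S. Clémençon. A probabilistic theory of supervised similarity learning for pointwise ROC curve optimization. *International Conference on Machine Learning*, 2018.

[20] T. Wang, C. Rudin, D. Wagner and R. Sevieri. Learning to detect patterns of crime. *ECML PKDD*, 2013.
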